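\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\Ta}{T_{\rm acc}}
\newcommand{\Tg}{T_{\rm gap}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\mainmatter
\title{What a Known Gap Is Worth in Graphical Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the graphical bandit problem of Di Castro, Gentile and Mannor, a learner looks for the best of $n$ nodes by sampling noisy reward differences along edges. Their bounds depend on the accuracy $\epsilon$ and on the reward gap $u$ only through $\max\{\epsilon,u\}$. We show that the two parameters are not interchangeable, and we determine how far apart they can be. Let $u$ be small and let the failure probability be $\delta\le 1/n$. On every graph, finding the best node under a known gap $u$ is at most $O(\log^{4/3}n)$ times cheaper than finding a $u$-optimal node without this promise. Trees of maximum degree four attain this factor. In units of $u^{-2}\log(1/\delta)$, the optimal sample complexity under a known gap is $\Theta(n\log^{2/3}n)$ on these trees, and $\Theta(n\log\log n)$ on spider webs.
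\end{abstract}

\section{Introduction}
We study the search for the best node of a graph when only edges can be sampled, and each sample is a noisy version of the difference between the rewards of the two endpoints. The model is due to Di Castro, Gentile and Mannor \cite{dgm}, who had in mind users expressing preferences between those pairs of items that may be displayed together. For a tree with $n$ nodes and diameter $D$, they show that $O(nD\log(n/\delta)/\max\{\epsilon,u\}^2)$ samples suffice to find an $\epsilon$-optimal node with probability $1-\delta$. Here $u$ is the gap between the two best rewards, and it is used in setting the sample sizes. Their bounds for lines and general networks have the same form, and they ask for lower bounds that reflect the topology.

The expression $\max\{\epsilon,u\}$ covers two tasks. In the {\em accuracy problem} nothing is promised and a nearly optimal node is wanted. In the {\em gap problem} the best node is promised to lead by $u$ and must be found exactly. For ordinary bandits the two have the same minimax complexity \cite{emm,mt}. On a graph there is a reason for them to differ. A node that ties with a nearby node can be discarded at once in the gap problem, while in the accuracy problem the two may be the only acceptable answers.

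Our goal is to measure this difference. We give an algorithm that exploits such ties, and on suitable trees it saves a factor of order $\log^{4/3}n$ over every algorithm for the accuracy problem. We then prove that no algorithm saves more on any graph. We also determine the complexity of spider webs, large versions of the graph used in the simulations of \cite{dgm}. The table gives the resulting rates in units of $u^{-2}\log(1/\delta)$, for $\delta\le1/n$ and small $u$.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Topology & Bound from \cite{dgm} & Accuracy $u$ & Known gap $u$\\
\hline
Line & $O(n^2)$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
Tree of quadratic growth & $O(n^{3/2})$ & $\Theta(n\log^2n)$ & $\Theta(n\log^{2/3}n)$\\
Spider web & $O(n^{3/2})$ & $\Theta(n\log n)$ & $\Theta(n\log\log n)$\\
\hline
\end{tabular}
\end{center}
On an arbitrary graph, our upper and lower bounds for the gap problem are within a factor $O(\log^{4/9}n)$ of each other. All lower bounds hold for adaptive algorithms and for every $\delta\le1/4$. The condition $\delta\le1/n$ only serves to absorb a factor $\log(n/\delta)$ in the upper bounds.

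\noindent{\bf Related work. }
The closest results concern transductive linear bandits, of which the graphical problem is a special case. Fiez et al.\ \cite{fiez} give an instance-wise lower bound and match it up to logarithmic factors; see also \cite{chen,katz}, and \cite{maiti} for minimax questions in linear bandits. On a graph, the worst case of their complexity term over instances of gap $u$ is of order $\rho/u^2$, where $\rho$ is an optimized resistance diameter. Their lower bound applies to algorithms that are correct whatever the gap, so such algorithms cannot go below this rate. We use the rate as our baseline (Proposition \ref{p:base}) and claim no novelty for it. Effective resistance is also known to govern estimation from comparisons \cite{hos}, and its optimization over edge weights is studied in \cite{gbs}. General theories of pure exploration \cite{gk,chen} attach an optimization problem to each instance. They do not evaluate its worst case over the instances of a graph under a gap promise.

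In statistics and simulation, the gap problem is Bechhofer's indifference-zone formulation \cite{bech}, and the accuracy problem is called good selection. Eckman and Henderson \cite{eh} review when a procedure for the first also solves the second. That literature deals with directly sampled alternatives. For dueling bandits on the complete graph, Wang and Ding \cite{wd} show that a known gap leaves the usual rate unchanged. To our knowledge, no separation between the two minimax complexities was known for graphical bandits.

Our lower bounds use the standard change of measure \cite{mt,kcg}. The main one also borrows from Valiant and Vazirani \cite{vv} the idea of isolating an element by subsampling at geometrically decreasing rates.

\noindent{\bf Content of the paper. }
Section \ref{s:model} contains definitions and standard tools. Section \ref{s:line} gives a first lower bound, which settles the line. The algorithm and the extremal trees are in Section \ref{s:tree}, and the matching lower bound for all networks is in Section \ref{s:net}. Section \ref{s:web} treats spider webs. We end with the questions that remain open.

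\section{Model and Preliminaries}\label{s:model}
In this section we define the two problems and two graph parameters, and collect the inequalities used later. Logarithms are natural unless a base is shown.

\subsection{The Accuracy Problem and the Gap Problem}
Let $G=(V,E)$ be a known connected graph with $n\ge2$ nodes, graph distance $d$ and diameter $D$. Node $v$ has an unknown reward $r_v$. Pulling the edge $e=(v,w)$ returns an independent copy of a random variable in $[-1,1]$ with mean $r_w-r_v$. We write $i^*$ for a best node and $r^*$ for its reward. A node $v$ is $\epsilon$-optimal if $r_v\ge r^*-\epsilon$, and the gap of the instance is $\min_{v\ne i^*}(r^*-r_v)$. Algorithms may be adaptive and randomized.

\begin{definition}
$\Ta(G,\epsilon,\delta)$ is the least $T$ such that some algorithm making at most $T$ pulls returns an $\epsilon$-optimal node with probability at least $1-\delta$ on every instance. $\Tg(G,u,\delta)$ is the least $T$ such that some algorithm making at most $T$ pulls returns $i^*$ with probability at least $1-\delta$ on every instance of gap at least $u$.
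\end{definition}
Throughout, $\epsilon,u\in(0,1]$ and $0<\delta\le1/4$. We abbreviate $\Ta=\Ta(G,u,\delta)$ and $\Tg=\Tg(G,u,\delta)$, and put
\[
\lambda=\tfrac16\log(1/\delta),\qquad q=\lceil(\log_2n)^{1/3}\rceil,\qquad N=\lceil\log_{4/3}n\rceil .
\]
We call $u$ {\em small} if $u\le1/(20q^2)$. This condition keeps the edge means of our hard instances in $[-1/2,1/2]$.

\subsection{Two Graph Parameters}
A {\em design} is a vector $c\in[0,\infty)^E$, and its cost is $|c|=\sum_ec_e$. The energy of $g:V\to\mathbb{R}$ is $\En_c(g)=\sum_{e=(v,w)}c_e(g(v)-g(w))^2$. With $c$ viewed as conductances, the effective resistance between distinct nodes is
\begin{equation}\label{e:res}
R_c(v,w)=\min_f\sum_e\frac{f_e^2}{c_e}=\max_g\frac1{\En_c(g)} .
\end{equation}
Here $f$ ranges over unit flows from $v$ to $w$, and $g$ over functions $V\to[0,1]$ with $g(v)=1$ and $g(w)=0$. Resistance obeys the triangle inequality and is nonincreasing in $c$ (see \cite[Ch.~2]{lp}). Define
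\[
\rho=\min_{|c|=1}\ \max_{v,w}R_c(v,w),\qquad
P=\max_{A\subseteq V,\ |A|\ge2}\ \sum_{v\in A}d(v,A\setminus\{v\})^2 .
\]
By scaling, $\rho\le|c|\max_{v,w}R_c(v,w)$ for every nonzero design.

\begin{lemma}\label{l:par}
(a) $\max\{n,2D^2\}\le P\le8\rho\le16nD$.
(b) Every $A\subseteq V$ with $|A|\ge2$ contains at least $|A|/4$ disjoint pairs whose squared distances sum to at most $2P$.
(c) $\rho\le4PN^2$.
\end{lemma}
\begin{proof}
Given $A$, write $s_v=d(v,A\setminus\{v\})$ for $v\in A$.

(a) For the first inequality take $A=V$, or two nodes at distance $D$. For the last, put unit conductances on a breadth-first spanning tree. For the middle one, let $\chi_v(y)=\max\{0,1-2d(v,y)/s_v\}$. These functions have disjoint supports, because $d(v,w)\ge\max\{s_v,s_w\}$. So at most two of them vary along a given edge, and $\chi_v$ varies by at most $2/s_v$. Hence
\begin{equation}\label{e:bump}
\sum_{v\in A}s_v^2\,\En_c(\chi_v)\le8|c| .
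\end{equation}
For the design attaining $\rho$, each $\En_c(\chi_v)$ is at least $1/\rho$ by (\ref{e:res}).

(b) Take a maximal family of disjoint pairs $\{v,w\}\subseteq A$ with $d(v,w)\le s_v+s_w$. Its squared distances sum to at most $2\sum_vs_v^2\le2P$. Map each unpaired node to a nearest other node of $A$. By maximality, the map is injective and its values are paired nodes. So at least half of $A$ is paired.

(c) Start from $A=V$, and repeatedly apply (b) and delete one node of each pair. A single node is left after at most $N$ rounds. For each pair used, say at distance $\ell$, add conductance $\ell$ to the edges of a shortest path between its nodes. This costs $\ell^2$ and gives the pair resistance at most 1. The total cost is at most $2PN$, and every node is within resistance $N$ of the last one. \qed
\end{proof}

\subsection{Large Deviations and Change of Measure}
Suppose each edge $e$ is pulled $c_e$ times, with empirical mean $\hat E_e$, and let $Z=\sum_ef_e\hat E_e$ for fixed weights $f$. If $\sum_ef_e^2/c_e\le\sigma^2$, Hoeffding's inequality gives
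\begin{equation}\label{e:hoef}
\Pr(|Z-\Ex Z|\ge t)\le2\exp\left(-t^2/(2\sigma^2)\right).
\end{equation}
The same holds for a sum of such statistics over independent batches, with the values of $\sigma^2$ added. If $f$ is a unit flow from $v$ to $w$, then $\Ex Z=r_w-r_v$.

In the lower bounds all observations are $\pm1$, so that $r$ determines the instance. For a given algorithm, $c(r)$ denotes the vector of expected numbers of pulls under $r$.

\begin{lemma}\label{l:com}
Let each of $r$ and $r+\psi$ take values in an interval of length $1/2$, and suppose that no output is correct for both. If an algorithm is correct on each of them with probability at least $1-\delta$, then $\En_{c(r)}(\psi)\ge\lambda$.
\end{lemma}
\begin{proof}
The relative entropy between $\pm1$ variables with means $a,b\in[-\frac12,\frac12]$ is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. By the chain rule, the relative entropy between the two laws of the whole run is at most $\frac43\En_{c(r)}(\psi)$. By data processing \cite[Lemma 1]{kcg}, it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. \qed
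\end{proof}

\begin{proposition}\label{p:base}
Fix a node $o$ and $t>0$. With $O(n+\rho\,t^{-2}\log(n/\delta))$ pulls one can estimate all differences $r_v-r_o$ within $t$, with probability at least $1-\delta$. Moreover, for $\epsilon\le1/8$,
\[
\frac{\rho\lambda}{32\epsilon^2}\le\Ta(G,\epsilon,\delta)=O\left(\frac{\rho}{\epsilon^2}\log\frac n\delta\right).
\]
\end{proposition}
\begin{proof}
By \cite[Theorem 1.1]{bss}, for every design $c$ there is a design $c'$ with at most $4n$ nonzero entries such that $\En_c(g)\le\En_{c'}(g)\le9\En_c(g)$ for all $g$. Summing over the indicator functions of the nodes gives $|c'|\le9|c|$. Apply this to the design attaining $\rho$, scale $c'$ so that its largest resistance is $t^2/(2\log(2n/\delta))$, and round up. Now use (\ref{e:hoef}) with the optimal flows from $o$. Taking $t=\epsilon/2$ and using $n\le8\rho$ gives the upper bound.

For the lower bound let $r_o=2\epsilon$, and let $r$ vanish elsewhere. If $g:V\to[0,1]$ has $g(v)=1$ and $g(o)=0$, then Lemma \ref{l:com} applies to $\psi=4\epsilon g$. Thus $R_{c(r)}(v,o)\le16\epsilon^2/\lambda$ for all $v$, and $\rho\le32|c(r)|\epsilon^2/\lambda$. \qed
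\end{proof}

\section{Linear topology and a first lower bound}\label{s:line}
We begin with two simple bounds for the gap problem that involve only distances.

\begin{proposition}\label{p:P}
On every graph, $\Tg=O(PNu^{-2}\log(N/\delta))$. If $u$ is small, then $\Tg\ge P\lambda/(64u^2)$.
\end{proposition}
\begin{proof}
Run a knockout tournament with the pairs of Lemma \ref{l:par}(b). For a pair at distance $\ell$, pull each edge of a shortest path $\ell M$ times, where $M=\lceil2u^{-2}\log(2N/\delta)\rceil$, and delete the empirically worse node. There are at most $N$ rounds, each of cost at most $2PM$. By (\ref{e:hoef}), $i^*$ loses a given round with probability at most $\delta/N$.

For the lower bound, let $A$ attain $P$ and let $o\in A$ minimize $s_v$. Put $r_o=2u$, $r=u$ on the rest of $A$, and $r=0$ elsewhere. For $v\in A\setminus\{o\}$, the instance $r+2u\chi_v$ has best node $v$ and gap $u$. So $\En_{c(r)}(\chi_v)\ge\lambda/(4u^2)$ by Lemma \ref{l:com}. Since $\sum_{v\in A\setminus\{o\}}s_v^2\ge P/2$, the claim follows from (\ref{e:bump}). \qed
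\end{proof}

On a line $P\ge2(n-1)^2$, so the bound $O(n^2u^{-2}\log(1/\delta))$ of \cite{dgm} is optimal. For a star whose legs are paths of length $D/2$, the leaves give $P\ge nD$. Hence the factor $nD$ in their tree bound cannot be improved in terms of $n$ and $D$ alone. In both examples $P$ and $\rho$ have the same order, and the promise is of no help when $\delta\le1/n$.

\section{Tree topology and the gain from a known gap}\label{s:tree}
In this section we give an algorithm for the gap problem and apply it to trees on which $\rho/P$ is as large as Lemma \ref{l:par} allows. The algorithm itself works on any graph.

Algorithm \ref{a:rank} first uses coarse estimates to confine the candidates to a reward range of width $O(\Delta u)$. After that, a candidate stays active only by clearly beating nearby candidates, at increasing distances. Its {\em rank} records the length of a chain of such wins, so only $O(\Delta)$ ranks are possible. Inactive nodes keep their ranks and can still be challenged. This forces nodes of equal rank to be far apart, which limits the cost of each rank.

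\begin{algorithm}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE graph $G$, $u>0$, $\delta>0$
\STATE Let $\Delta=\lceil(\rho/P)^{1/3}\rceil$ and $M=\lceil32u^{-2}\log(4n^2/\delta)\rceil$
\STATE Compute the estimates $\hat r_v$ of Proposition \ref{p:base}, with $t=\Delta u$ and failure probability $\delta/2$
\STATE Let $A=\{v:\hat r_v\ge\max_w\hat r_w-2\Delta u\}$; make every node of $A$ active, with rank 0
\FOR{$\ell=1,2,4,\ldots,2^{\lceil\log_2D\rceil}$}
\FOR{each active node $v$ in turn}
\STATE Let $w$ have the largest rank among the nodes of $A\setminus\{v\}$ within distance $\ell$ of $v$
\IF{$w$ exists and $\rk(w)\ge\rk(v)$}
\STATE ($v$ challenges $w$.) Estimate $r_v-r_w$ by pulling each edge of a shortest path $\ell M$ times
\STATE If the estimate is at least $3u/4$, set $\rk(v)\leftarrow\rk(w)+1$; otherwise make $v$ inactive
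\ENDIF
\ENDFOR
\ENDFOR
\ENSURE A node of $A$ of largest rank
\end{algorithmic}
\caption{Ranked elimination\label{a:rank}}
\end{algorithm}

\begin{proposition}\label{p:alg}
On every graph,
\[
\Tg=O\left(\frac{P^{2/3}\rho^{1/3}}{u^2}\log\frac n\delta\right).
\]
\end{proposition}
\begin{proof}
There are at most $n^2$ challenges, each using fresh samples with $\sigma^2\le1/M$. By (\ref{e:hoef}), with probability at least $1-\delta$ the coarse estimates err by at most $\Delta u$ and all challenge estimates err by less than $u/4$. We work on this event.

Then $i^*\in A$, and all rewards in $A$ are at least $r^*-4\Delta u$. A successful challenge implies $r_v\ge r_w+u/2$. By induction, a node of rank $j$ has reward at least $r^*-4\Delta u+ju/2$. So no rank exceeds $8\Delta$.

Say that $v$ {\em passes} scale $\ell$ if it is still active after its turn at that scale. At that moment its rank is strictly larger than that of every other node of $A$ within distance $\ell$. Since the gap is at least $u$, every challenge made by $i^*$ succeeds and every challenge to $i^*$ fails. Thus $i^*$ passes the last scale, and then holds the unique largest rank. All later turns are failed challenges to $i^*$, so the output is $i^*$.

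We charge each challenge to the challenger. A node that passes no scale is charged at most $M$. For any other node $v$, let $\ell_v$ be the last scale it passes. Its charge is at most $M\sum_{\ell\le2\ell_v}\ell^2\le6M\ell_v^2$, where the sum is over powers of two. Its rank does not change after its last pass.

Suppose that two such nodes $v,w$ end with the same rank, and that the last pass of $v$ comes after that of $w$. Right after the last pass of $v$, both already have their final rank. Therefore $d(v,w)>\ell_v\ge\ell_w$. So if at least two such nodes have a given final rank, their values $\ell_v^2$ sum to at most $P$. If only one does, it has $\ell_v^2\le4D^2\le2P$. The challenges thus use at most $M(n+12(8\Delta+1)P)$ pulls. We abort the algorithm if it is about to exceed this number, which makes the bound deterministic.

The total is $O((\rho/\Delta^2+\Delta P)u^{-2}\log(n/\delta))$. Finally, $\Delta=\Theta((\rho/P)^{1/3})$ because $\rho/P\ge1/8$. \qed
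\end{proof}

A graph has {\em quadratic growth} with constant $\kappa\ge1$ if every ball of radius $t\in[1,D]$ has between $t^2/\kappa$ and $\kappa t^2$ nodes. We treat $\kappa$ as fixed, and implied constants may depend on it.

Here are trees of quadratic growth and maximum degree four. Let $F_0$ be an edge, and call its ends terminals. To form $F_{j+1}$, take four copies of $F_j$ and identify one terminal from each. The new terminals are the remaining terminals of two of the copies. By induction, $F_j$ has $4^j$ edges and diameter $2^j$, and its terminals are leaves at distance $2^j$. For $j\le k$, the edges of $F_k$ split into copies of $F_j$ that meet only at terminals. A ball of radius $2^j$ contains one copy and is covered by at most seven. Hence $\kappa=32$ works for all $F_k$.

\begin{lemma}\label{l:tree}
If $G$ is a tree in which every ball of radius $t\ge1$ has at most $\kappa t^2$ nodes, then $\rho=\Omega(n\log^2n)$.
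\end{lemma}
\begin{proof}
Root the tree at $o$, and let $n_e$ be the number of nodes below edge $e$. For $|c|=1$, the Cauchy--Schwarz inequality gives
\[
\max_vR_c(o,v)\ge\frac1n\sum_vR_c(o,v)=\frac1n\sum_e\frac{n_e}{c_e}\ge\frac1n\Big(\sum_e\sqrt{n_e}\Big)^2 .
\]
Place the nodes on a circle in depth-first order, so that the nodes below any edge form an arc. Fix an integer $s$ with $2\kappa\le s<n$, and pair each node with each of the next $s$ nodes. By the growth condition, at least half of these $ns$ ordered pairs are at distance more than $\sqrt{s/(2\kappa)}$. For each of the $s$ offsets, edge $e$ separates at most $2\min\{n_e,s\}$ pairs. Counting the total distance in both ways gives
\[
\sum_e\frac{\min\{n_e,s\}}{\sqrt s}\ge\frac{n}{4\sqrt{2\kappa}} .
\]
Sum this over the $\log_4n-O(1)$ admissible values $s=4^j$. Since $\sum_j\min\{n_e2^{-j},2^j\}\le4\sqrt{n_e}$, we get $\sum_e\sqrt{n_e}=\Omega(n\log n)$. \qed
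\end{proof}

\begin{proposition}\label{p:tree}
On a tree of quadratic growth, $P=\Theta(n)$ and $\rho=\Theta(n\log^2n)$. Hence, for small $u$,
\[
\Tg=O\left(\frac{n\log^{2/3}n}{u^2}\log\frac n\delta\right),\qquad
\Ta=\Omega\left(\frac{n\log^2n}{u^2}\log\frac1\delta\right).
\]
\end{proposition}
\begin{proof}
For any $A$, the balls of radius $s_v/3$ around the nodes $v\in A$ are disjoint, and each has at least $s_v^2/(9\kappa)$ nodes. So $P\le9\kappa n$. The rest follows from Lemmas \ref{l:par} and \ref{l:tree} and Propositions \ref{p:base} and \ref{p:alg}. \qed
\end{proof}

\section{A lower bound for every network}\label{s:net}
We now show that the gain of Proposition \ref{p:tree} is the largest possible on any graph.

\begin{proposition}\label{p:main}
On every graph, for small $u$,
\[
\Tg=\Omega\left(\frac{\rho}{u^2\log^{4/3}n}\log\frac1\delta\right).
\]
\end{proposition}

The argument of Proposition \ref{p:base} fails here, since adding a multiple of an arbitrary function $g$ to the rewards may destroy the gap. We use random rewards with $K$ grades instead. With constant probability, a suitable upper level set of $g$ contains a unique node of highest grade. Raising that level set, and tilting the rewards to overcome the higher grades elsewhere, makes this node the best by a margin of $u$. More grades provide more usable level sets but require a larger tilt. The exponent $4/3$ balances these two effects.

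\begin{proof}
Fix an algorithm for the gap problem that makes at most $T$ pulls, and a node $o$. Let $h=q^3$, so that $2^h\ge n$.

\smallskip\noindent{\em Step 1: the random instances.}
Let $m\in\{q,q^2,q^3\}$ and $K=h/m\le q^2$. Split the {\em levels} $0,\ldots,h-1$ into $K$ blocks of $m$ consecutive integers. Form $J$ by choosing one level from each block, uniformly and independently. Independently of $J$, give the nodes $v\ne o$ independent integer heights $H_v\ge0$ with $\Pr(H_v>j)=2^{-j-1}$ for $j\ge0$. Put
\[
r_v=u\,|\{j\in J:j<H_v\}|\quad(v\ne o),\qquad r_o=u(K+1).
\]
This instance has best node $o$ and gap at least $u$. Let $\bar c$ be the sum of $\Ex[c(r)]$ over the three choices of $m$, so $|\bar c|\le3T$. We will show that every $g:V\to[0,1]$ with $g(o)=0$ and $\max g=1$ satisfies
\begin{equation}\label{e:goal}
\En_{\bar c}(g)\ge\frac{\lambda}{8800\,u^2q^4}.
\end{equation}
By (\ref{e:res}) and the triangle inequality, this gives $\rho\le3T\cdot17600\,u^2q^4/\lambda$, which proves the proposition.

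\smallskip\noindent{\em Step 2: steep levels.}
Fix $g$, and list the nodes as $v_1,\ldots,v_n$ with $g$ nonincreasing and $v_n=o$. For $0\le i\le h$ let $t_i=g(v_{\min\{2^i,n\}})$, so that $t_0=1$ and $t_h=0$. For $i<h$ let $\gamma_i=t_i-t_{i+1}$. Call level $i$ {\em steep} if
\[
t_i-t_k\ge\frac{k-i}{2h}\qquad\text{for all }i<k\le h .
\]
The steep levels have total drop $\sum\gamma_i\ge1/2$, by the usual rising sun argument. Indeed, walk from $0$ to $h$, going from a steep level $i$ to $i+1$, and jumping from any other level to a $k$ that violates the inequality. The jumps decrease $t$ by at most $1/2$ in total.

A steep level has $\gamma_i\ge1/(2h)$, and hence $2^i<n$. For such a level define
\[
g_i=\min\{\gamma_i,\max\{g-t_{i+1},0\}\},\qquad
\psi_i=\frac{3u}{\gamma_i}\,g_i+4uK\min\{g,t_i\}.
\]
Along any edge, the absolute increments of the $g_i$ sum to at most that of $g$. So for every design $c$,
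\begin{equation}\label{e:bands}
\sum_{i\text{ steep}}\En_c(g_i)\le\En_c(g).
\end{equation}

\smallskip\noindent{\em Step 3: isolating a node.}
For steep $i$, let $I_i$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] Among the nodes $v_p\ne o$ with $p<2^{i+1}$, exactly one has height above $i$. This node, called $x$, has index at most $2^i$.
\item[(b)] For every $k>i$, all nodes $v_p\ne o$ with $2^k\le p<2^{k+1}$ have height at most $2k-i$.
\end{itemize}
Condition (a) has probability at least $2^i\,2^{-i-1}(1-2^{-i-1})^{2^{i+1}-2}\ge1/(2e)$. Condition (b) fails with probability at most $\sum_{k>i}2^k2^{-(2k-i)-1}=1/2$. The two involve disjoint sets of nodes, so $\Pr(I_i)\ge1/(4e)>1/11$. The event $I_i$ is independent of $J$.

We claim that if $i\in J$ and $I_i$ occurs, then $r+\psi_i$ has best node $x$ and gap at least $u$. Since $g(x)\ge t_i$, the function $\psi_i$ is maximal at $x$. If $g(w)\le t_k$ for some $i<k\le h$, steepness gives
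\begin{equation}\label{e:lift}
\psi_i(x)-\psi_i(w)\ge3u+4uK\,\frac{k-i}{2h}=3u+\frac{2u(k-i)}m .
\end{equation}
Also $|J\cap(i,i+L)|\le1+L/m$ for $L>0$, since each level counted belongs to a different block that starts in this interval. There are three cases for a node $w=v_p\ne x$.
\begin{itemize}
\item If $w\ne o$ and $p<2^{i+1}$, then $H_w\le i<H_x$. As $i\in J$, we already have $r_w\le r_x-u$.
\item If $w\ne o$ and $2^k\le p<2^{k+1}$ with $k>i$, then $k<h$ and $g(w)\le t_k$. By (b), $r_w-r_x\le u|J\cap(i,2k-i)|\le u+2u(k-i)/m$. Apply (\ref{e:lift}).
\item If $w=o$, then $r_o-r_x\le u+u|J\cap(i,h)|\le2u+u(h-i)/m$. Apply (\ref{e:lift}) with $k=h$.
\end{itemize}
This proves the claim.

Both $r$ and $r+\psi_i$ take values in $[0,(5K+4)u]\subseteq[0,1/2]$. So Lemma \ref{l:com} gives $\En_{c(r)}(\psi_i)\ge\lambda$ on $I_i$. Let $c^J=\Ex[c(r)\mid J]$. Energy is linear in the design, and $\psi_i$ does not depend on the heights. Hence, for every steep $i\in J$,
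\begin{equation}\label{e:one}
\frac\lambda{11}\le\En_{c^J}(\psi_i)\le\frac{18u^2}{\gamma_i^2}\,\En_{c^J}(g_i)+32u^2K^2\,\En_{c^J}(g).
\end{equation}

\smallskip\noindent{\em Step 4: averaging.}
Let $S_m$ be the set of steep levels with $m/(2qh)\le\gamma_i\le m/h$. These ranges cover $[1/(2h),1]$ as $m$ takes its three values. So we can fix $m$ with $\sum_{i\in S_m}\gamma_i\ge1/6$. Put $X=\sum_{i\in J\cap S_m}\gamma_i^2$. Multiply (\ref{e:one}) by $\gamma_i^2$, sum over $i\in J\cap S_m$, and use (\ref{e:bands}). This gives
\begin{equation}\label{e:X}
\En_{c^J}(g)\ge\frac{\lambda}{352\,u^2}\cdot\frac{X}{1+K^2X}.
\end{equation}
We have
\[
\Ex X=\frac1m\sum_{i\in S_m}\gamma_i^2\ge\frac1{2qh}\sum_{i\in S_m}\gamma_i\ge\frac1{12q^4}.
\]
Moreover $X$ is a sum of independent terms in $[0,K^{-2}]$, one for each block, so $\Ex[X^2]\le(\Ex X)^2+K^{-2}\Ex X$. By the Cauchy--Schwarz inequality,
\[
\Ex\left[\frac X{1+K^2X}\right]\ge\frac{(\Ex X)^2}{\Ex X+K^2\Ex[X^2]}\ge\frac1{2/\Ex X+K^2}\ge\frac1{25q^4}.
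\]
Taking expectations in (\ref{e:X}) yields (\ref{e:goal}). \qed
\end{proof}

\begin{corollary}\label{c:main}
Let $u$ be small and $\delta\le1/n$, and write $\tau=\Tg\,u^2/\log(1/\delta)$.
\begin{itemize}
\item[(a)] On every graph, $\Ta/\Tg=O(\log^{4/3}n)$.
\item[(b)] On trees of quadratic growth, $\tau=\Theta(n\log^{2/3}n)$ and $\Ta/\Tg=\Theta(\log^{4/3}n)$.
\item[(c)] On every graph, $\tau=O(P^{2/3}\rho^{1/3})$ and $\tau=\Omega(P^{2/3}\rho^{1/3}/\log^{4/9}n)$.
\end{itemize}
\end{corollary}
\begin{proof}
Here $\log(n/\delta)\le2\log(1/\delta)$. Parts (a) and (b) follow from Propositions \ref{p:base}, \ref{p:tree} and \ref{p:main}. The upper bound in (c) is Proposition \ref{p:alg}. The lower bound is the geometric mean, with weights $2/3$ and $1/3$, of the lower bounds in Propositions \ref{p:P} and \ref{p:main}. \qed
\end{proof}

\section{Spider web topology}\label{s:web}
The {\em spider web} $W_k$ consists of $k$ concentric cycles of $k$ nodes each, with corresponding nodes of consecutive cycles joined. In this section $k=2^h$ with $h\ge2$, and $n=k^2$. The web contains the $k\times k$ grid and is contained in the $k\times k$ torus. Adding edges increases neither $\rho$ nor $\Tg$, so we prove upper bounds on the grid and lower bounds on the torus. The new feature, compared with trees, is that the same samples can serve comparisons at all distances.

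\begin{proposition}\label{p:webup}
On $W_k$ we have $\rho=O(n\log n)$ and $\Tg=O(u^{-2}\,n\log\log n\,\log(n/\delta))$.
\end{proposition}
\begin{proof}
For a node $v$, let $Q_i$ be the dyadic square of side $2^i$ that contains it, and let $\bar r(Q_i)$ be the average reward in that square. Move the uniform distribution on $Q_{i-1}$ to the uniform distribution on $Q_i$ as follows. First shift half of the mass at each node horizontally by $2^{i-1}$. Then shift half of the mass at each node vertically by $2^{i-1}$. This defines a flow $\phi_i$ inside $Q_i$ with $|\phi_i(e)|\le2^{-i}$, and $\sum_e\phi_i(e)\hat E_e$ has mean $\bar r(Q_i)-\bar r(Q_{i-1})$.

Since $Q_i$ has at most $2\cdot4^i$ edges, $\|\phi_i\|_2^2\le2$. In a sum of $b$ consecutive flows $\phi_i$, an edge that first appears in the square $Q_i$ carries at most $2^{1-i}$. So the sum has squared norm at most $8b$. Take $b=h$ and subtract the flows of two nodes. This shows that unit conductances give resistances at most $32h$, whence $\rho\le64nh$.

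Now let $b=\lceil\log_2h\rceil$ and $M=\lceil96u^{-2}\log(2nh/\delta)\rceil$. Pull every edge $bM$ times, and call these the shared samples. For a node $v$ and $1\le j\le h$, estimate $\bar r(Q_j)-r_v$ using the flows $\phi_1,\ldots,\phi_j$. The flows with $i>j-b$ use the shared samples. Each flow with $i\le j-b$ uses its own batch of $2^{j-b-i}M$ fresh pulls of each edge of $Q_i$. This takes at most $4^{j-b+1}M$ fresh pulls, and (\ref{e:hoef}) applies with $\sigma^2=8/M+4/M$. Imagine that the fresh samples are drawn in advance for all $nh$ pairs $(v,j)$. With probability at least $1-\delta$, all the estimates then err by less than $u/2$.

The algorithm is a tournament. Each node wins its own square of side 1. For $j=1,\ldots,h$, the winner of a square $Q_j$ is the node with the smallest estimate of $\bar r(Q_j)-r_v$ among the winners of its four quarters. On the above event $i^*$ always wins. Round $j$ needs only $n/4^{j-1}$ estimates, so all rounds together use at most $16Mnh4^{-b}\le16Mn$ fresh pulls. There are at most $2nbM$ shared pulls. \qed
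\end{proof}

\begin{proposition}\label{p:weblow}
On $W_k$ we have $\rho=\Omega(n\log n)$ and, for small $u$, $\Tg=\Omega(u^{-2}\,n\log\log n\,\log(1/\delta))$.
\end{proposition}
\begin{proof}
We may assume that $h$ is large, since $P\ge n$ handles bounded $h$. Let $|y-x|$ be the $\ell_\infty$ distance on the torus $\mathbb{Z}_k^2$, let $\dist$ be the corresponding distance to a set, and let $\nabla_e$ denote the increment along an edge $e$.

The functions $g_x(y)=\log(1+|y-x|)/\log(1+k/2)$ have minimum 0 and maximum 1. For every edge, $\sum_x(\nabla_eg_x)^2=O(1/h)$. So for $|c|=1$ some $x$ has $\En_c(g_x)=O(1/(nh))$, and (\ref{e:res}) gives $\rho=\Omega(nh)$.

\smallskip\noindent{\em The instance.}
Put $K=\lfloor h^{1/3}\rfloor$, $m=\lfloor h/(K+1)\rfloor$ and $\ell_a=2^{am}$. For $1\le a\le K$, let $A_a$ be the set of the $n/\ell_a^2$ nodes with both coordinates divisible by $\ell_a$. Let $A_{K+1}=\{0\}$, and define
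\[
r_y=u\,|\{a:1\le a\le K+1,\ y\in A_a\}| .
\]
The best node is $0$ and the gap is $u$. We will use two counting facts. First, $|A_{a+b}|\le4^{-bm}|A_a|$. Second, a ball of radius $t\ge\ell_a$ contains at most $9t^2/\ell_a^2$ nodes of $A_a$. For $a\le K$ put
\[
w_a(y)=\frac{\ell_a^2}{\max\{\dist(y,A_a),\ \ell_a/\sqrt K\}^2}\le K .
\]
Let $a<a'\le K$, and note that $\ell_{a'}/\sqrt K\ge\ell_a$. For $t\ge\ell_a$, the fraction of $A_a$ within distance $t$ of $A_{a'}$ is at most $9t^2/\ell_{a'}^2$. Summing over dyadic ranges of $t$ between $\ell_{a'}/\sqrt K$ and $\ell_{a'}$ shows that $w_{a'}$ has average $O(\log K)$ on $A_a$.

For $a\le K$, let $B_a$ be the set of $x\in A_a$ such that
\begin{itemize}
\item[(i)] $\dist(x,A_{a+b})\ge2^{bm/2}\ell_a$ for $1\le b\le K+1-a$, and
\item[(ii)] $\sum_{a<a'\le K}w_{a'}(x)\le CK\log K$.
\end{itemize}
The fraction of $A_a$ violating (i) is at most $\sum_{b\ge1}9\cdot2^{bm}4^{-bm}\le1/4$. By Markov's inequality, the fraction violating (ii) is at most $1/4$ for a suitable absolute constant $C$. Thus $|B_a|\ge n/(2\ell_a^2)$.

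\smallskip\noindent{\em The alternatives.}
Write $[z]_0^L$ for $z$ truncated to $[0,L]$. For $x\in B_a$ let $\psi_x=u(\alpha_x-\beta_x)$, where
\[
\alpha_x(y)=\left[\frac{\log\big(\ell_a/(2|y-x|)\big)}{\log\sqrt K}\right]_0^1,\qquad
\beta_x(y)=\left[\frac2m\log_2\frac{|y-x|}{\ell_a}\right]_0^K,
\]
with $\alpha_x(x)=1$ and $\beta_x(x)=0$. Under $r+\psi_x$, node $x$ has reward $(a+1)u$. A node outside $A_a$ has reward at most $(a-1)u+u$. A node $y\ne x$ with $r_y=(a+b)u$ and $b\ge0$ has $\alpha_x(y)=0$, and $\beta_x(y)\ge b$ by (i). So it too has reward at most $au$. Hence $x$ is best, with gap at least $u$. All rewards lie in $[-Ku,(K+2)u]$, an interval of length at most $1/2$ because $K\le q$. By Lemma \ref{l:com},
\begin{equation}\label{e:web}
\sum_{a=1}^K\ell_a^2\sum_{x\in B_a}\En_{c(r)}(\psi_x)\ge\frac{Kn\lambda}2 .
\end{equation}

\smallskip\noindent{\em The contribution of one edge.}
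Fix an edge $e$ and an endpoint $y$ of it. For $x\in B_a$, we have $\nabla_e\alpha_x=0$ unless $|y-x|\le\ell_a/2$, and this holds for at most four $x\in B_a$. For these, differentiating the logarithm gives $\ell_a^2(\nabla_e\alpha_x)^2=O(w_a(y)/\log^2K)$.

If there is such an $x$ for some index, let $a$ be the least such index and fix such an $x\in B_a$. For $a'>a$ we have $|y-x|\le\ell_{a'}/(2\sqrt K)$, and so $w_{a'}(y)\le4w_{a'}(x)$. By (ii), $\sum_{a\le a'\le K}w_{a'}(y)\le K+4CK\log K$. In all cases, therefore,
\[
\sum_{a=1}^K\ell_a^2\sum_{x\in B_a}(\nabla_e\alpha_x)^2=O(K/\log K).
\]
Next, $|\nabla_e\beta_x|=O\big(1/(m\max\{|y-x|,\ell_a\})\big)$. Summing over the at most $h$ dyadic ranges of $|y-x|$ gives
\[
\sum_{a=1}^K\ell_a^2\sum_{x\in B_a}(\nabla_e\beta_x)^2=O(Kh/m^2)=O(1).
\]
So the left side of (\ref{e:web}) is $O(|c(r)|\,u^2K/\log K)$. It follows that $|c(r)|=\Omega(u^{-2}n\lambda\log K)$, and $\log K=\Theta(\log\log n)$. \qed
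\end{proof}

The simulations in \cite{dgm}, run with $\epsilon=0$ on a web of 15 nodes, suggest that passing to a spanning tree is wasteful. On large webs this is true of every spanning tree and every algorithm run on it.

\begin{corollary}
Let $u$ be small and $\delta\le1/n$. In units of $u^{-2}\log(1/\delta)$, the gap problem has complexity $\Theta(n\log\log n)$ on $W_k$, and $\Omega(n\log^{2/3}n)$ on each spanning tree of $W_k$.
\end{corollary}
\begin{proof}
The first claim combines Propositions \ref{p:webup} and \ref{p:weblow}. In a spanning tree, a ball of radius $t\ge1$ has at most $(2t+1)^2\le9t^2$ nodes. Apply Lemma \ref{l:tree} and Proposition \ref{p:main}. \qed
\end{proof}

\section{Discussion}
A known gap allows a learner to discard nodes on local evidence. For $\delta\le1/n$, the largest saving that this can bring over the accuracy problem is $\Theta(\log^{4/3}n)$. Three questions remain open.

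First, our bounds do not match at constant $\delta$. The separation itself persists there. On trees of quadratic growth, Propositions \ref{p:P} and \ref{p:tree} give $\Ta/\Tg=\Omega(\log n/\log\log n)$ for small $u$ and every $\delta\le1/4$. We do not know whether the exponent $4/3$ is attained at constant $\delta$.

Second, we have no formula that gives $\Tg$ up to a constant on every graph. In the units of Corollary \ref{c:main}, the quantity $P^{2/3}\rho^{1/3}$ is the right order for lines and for trees of quadratic growth. It is too large for spider webs, where samples can be shared between scales.

Third, we treated the two problems separately. An algorithm that is given both a gap $u$ and an accuracy $\epsilon>u$ may use the gap in one part of the graph and the accuracy in another. It would be interesting to find the joint dependence that should replace $\max\{\epsilon,u\}$.

\end{document}
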